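# Approximating Strictly Feasible Constrained Decentralized Control Problems Is $\Sigma^1_1$-Complete without Partial Nestedness and EXPTIME-Complete with It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of bounding the optimal cost of the constrained decentralized control problem studied by Lin and Bitar. The system is linear, the horizon is finite, the cost is quadratic, and polyhedral constraints must hold almost surely. We take the disturbance to be uniform on a ball, the data to be rational, and the inputs to be bounded, and we assume that a strictly feasible open-loop input is given. For every architecture that is not partially nested, distinguishing optimal cost zero from optimal cost at least one is $\Sigma^1_1$-complete, already over five time periods. Consequently, no computable sequence of lower bounds, upper bounds, or estimates converges to the optimal cost on all such instances, and tightness of the partially nested information relaxation is undecidable. For partially nested problems, the same question is EXPTIME-complete. It is hard even for three controllers whose inputs affect no measurement, so these convex problems provably admit no polynomial-time algorithm. Both hardness results use some noise-free measurements.

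## I. Introduction

A decentralized control problem has a convex reformulation when its information structure is partially nested [1]. Otherwise, controllers can communicate through the plant, and even the linear-quadratic-Gaussian (LQG) problem can have nonlinear optimal policies [2]. In practice, one computes a feasible policy from a restricted family and compares its cost with a lower bound.

Lin and Bitar [3] obtain such a bound for problems with polyhedral constraints in two steps. Building on [4], they first enlarge the information structure until it is partially nested. They then relax the resulting infinite-dimensional convex program to a finite-dimensional conic program. Other relaxations are surveyed in [5], and sufficient conditions for an information relaxation to be tight appear in [6] and the references therein. Each of the two steps can lose something. Can the loss in the first step be removed by spending more computation? Can the loss in the second be controlled in polynomial time?

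Earlier complexity results do not settle these questions. Discrete versions of Witsenhausen's problem are NP-complete [7] and hard to approximate [8], and finite-horizon decentralized Markov decision problems are NEXP-complete [9]. These models are finite, so they can be solved by enumeration. Undecidability is known for distributed synthesis and decentralized decision making over unbounded time [10]–[12], and [11] classifies the decidable architectures in that setting. For convex problems, adjustable robust linear programming is NP-hard [13] and two-stage stochastic programming is #P-hard [14], [15]. Neither result excludes polynomial-time algorithms unconditionally.

*Summary of Results:* We answer both questions negatively, for instances with bounded inputs, a strictly feasible open-loop input, and a disturbance that is uniform on a ball.

Theorem 1 shows that, for every nonclassical architecture, approximating the optimal cost is $\Sigma^1_1$-complete. The problem therefore lies outside the arithmetical hierarchy, and an oracle for the halting problem would not help to solve it. Two controllers and five time periods suffice.

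Theorem 2 shows that approximation is EXPTIME-complete under partial nestedness. Together, the theorems identify partial nestedness as the exact boundary between architectures whose optimal costs can be computed and those whose optimal costs cannot. They also show that convexity does not bring polynomial-time solvability. We make no claim about unconstrained LQG problems, or about problems in which every measurement is noisy.

The proofs use two known hardness results, stated in Section III. They also use the simulation of machines by piecewise affine maps [16], and the observation that a noise-free signal of arbitrarily small amplitude can carry unlimited information [17]. The main new device is a way of imposing discrete choices through linear constraints and ellipsoidal noise, without losing strict feasibility.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $\|\cdot\|_1$ for the $\ell_1$ norm. The abbreviation a.e. refers to Lebesgue measure.

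## II. Problem Formulation

### A. System Model

Following [3], consider $N$ subsystems that evolve over $t=0,\dots,T-1$ from a known initial state according to

$$
\begin{aligned}
x_i(t+1)&=\sum_{j=1}^N\big(A_{ij}(t)x_j(t)+B_{ij}(t)u_j(t)\big)+G_i(t)\xi(t),\\
y_i(t)&=\sum_{j=1}^N C_{ij}(t)x_j(t)+H_i(t)\xi(t).
\end{aligned}\tag{1}
$$

We write $x$, $u$, and $\xi$ for the state, input, and disturbance trajectories.

### B. Disturbance Model

Each $\xi(t)$ lies in $\mathbf R^{n_\xi}$, and $\xi$ is uniformly distributed on the unit ball of $\mathbf R^n$, where $n=n_\xi T$. This is one of the distributions admitted in [3]. Every subvector of $\xi$ has a density that is positive on the open unit ball of its own dimension and zero outside the closed ball. Our hardness proofs use only this property.

### C. System Constraints

The trajectories must satisfy

$$F_xx+F_uu+F_\xi\xi\le h\qquad\text{almost surely.}\tag{2}$$

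### D. Decentralized Control Design

The *information graph* has an edge set $\mathcal E_I$ that contains all self-loops. At time $t$, controller $i$ knows

$$z_i(t)=\{y_k(s)\mid s\le t,\ (k,i)\in\mathcal E_I\},$$

and its input $u_i(t)$ is a Borel function of $z_i(t)$. We denote by $J^*$ the infimum of

$$\mathbf E\big[x^{\mathsf T}R_xx+u^{\mathsf T}R_uu\big]$$

over the policies that satisfy (2). The matrices $R_x$ and $R_u$ are positive semidefinite.

**Definition 1 (Regular Instance).** An instance is *regular* if its data are rational and listed explicitly, (2) includes upper and lower bounds on every input coordinate, and it comes with a rational open-loop input $u^\circ$ that satisfies (2) strictly for all $|\xi|\le1$.

Regularity is easy to check, and it implies that $J^*$ is finite.

## III. Preliminaries

### A. Architectures and Partial Nestedness

We say that $j$ *affects* $k$ if the open-loop response of some $y_k(t)$ to some $u_j(s)$ is nonzero. An instance is *partially nested* if $z_j(t)\subseteq z_i(t)$ for all $t$ whenever $j$ affects some $k$ with $(k,i)\in\mathcal E_I$.

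**Definition 2 (Architecture).** An *architecture* consists of an information graph and a coupling graph with edge set $\mathcal E_C$. An instance with this information graph *conforms* to the architecture if $j$ affects $k$ only when $(j,k)\in\mathcal E_C$. The architecture is *nonclassical* if there are nodes $l,j,k,i$ with

$$(l,j)\in\mathcal E_I,\qquad(j,k)\in\mathcal E_C,\qquad(k,i)\in\mathcal E_I,\qquad(l,i)\notin\mathcal E_I.\tag{3}$$

Otherwise, it is *partially nested*.

Every instance that conforms to a partially nested architecture is partially nested. The simplest nonclassical architecture has two subsystems, no communication, and one coupling edge between them.

It is also assumed in [3] that each subsystem affects itself. We do not need this assumption. When $\mathcal E_I$ consists of self-loops, both of our constructions can be made to satisfy it by giving each subsystem an extra scalar input that is reported in its own output one period later.

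### B. Two Hard Problems

A set of integers is $\Sigma^1_1$ if it has the form $\{e\mid\exists\alpha\in\mathbf N^{\mathbf N}\ P(e,\alpha)\}$ with $P$ arithmetical. A $\Sigma^1_1$-hard set is not arithmetical [18].

A *nondeterministic two-counter machine* has configurations $c=(\sigma,n_1,n_2)$, with a location $\sigma\in\{0,\dots,S-1\}$ and counters $n_1,n_2\in\mathbf N$. Each configuration has two successors $c_1,c_2$, which may coincide. Their locations, and the changes in $\{-1,0,1\}$ made to the counters, depend only on $\sigma$ and on which counters are zero. Halting is represented by a loop at a separate location. A computation from $c^0=(0,0,0)$ is *recurring* if it visits location $0$ infinitely often.

**Fact 1 (Alur and Henzinger [19]).** Deciding whether such a machine has a recurring computation is $\Sigma^1_1$-hard.

**Fact 2 (Goldwasser, Kalai, and Rothblum [20]).** Every language in P has a public-coin interactive proof, with error at most $1/3$, whose verifier runs in logarithmic space and polynomial time.

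We use Fact 2 in the following form. Fix a language in EXPTIME. From a string $\omega$, one can construct in polynomial time a circuit that describes an acyclic game on positions $c\in\{0,1\}^\mu$. Each position is terminal with payoff $0$ or $1$, or it has two successors. The *value* $V(c)$ is the payoff at a terminal position, the larger successor value at a *choice* position, and the average successor value at a *chance* position. The initial position has value at least $2/3$ if $\omega$ is in the language, and at most $1/3$ otherwise.

To obtain this game, pad $\omega$ exponentially, so that the padded language is in P. Take as positions the configurations of the verifier, together with a clock that forces termination. These have polynomially many bits in the length of $\omega$. Reading a bit from the prover is a choice move, and tossing a coin is a chance move.

## IV. Undecidability under Nonclassical Information

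**Theorem 1.** Fix a nonclassical architecture. The set of conforming regular instances with $J^*<1$ is $\Sigma^1_1$-complete. Moreover, from a two-counter machine one can compute a conforming regular instance, with $T=5$ and $n_\xi=10$, such that:

1. $J^*=0$ if the machine has a recurring computation;
2. $J^*\ge1$ otherwise;
3. in both cases, every partially nested expansion of the information graph has optimal value $0$.

The theorem limits every computational approach to bounding $J^*$, whether or not it is based on convexity.

**Corollary 1.** Fix a nonclassical architecture. Suppose that an algorithm assigns rational numbers $b_1,b_2,\dots$ to each conforming regular instance.

1. If $b_\nu\le J^*$ always holds, then some instance has $J^*\ge1$ and $b_\nu\le0$ for all $\nu$.
2. If $b_\nu\ge J^*$ always holds, then some instance has $J^*=0$ and $b_\nu\ge1$ for all $\nu$.
3. In any case, $b_\nu$ fails to converge to $J^*$ on some instance.

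These statements remain true for algorithms with an arithmetical oracle. In addition, deciding whether the best partially nested information relaxation is tight is $\Sigma^1_1$-hard.

*Proof of Corollary 1:* If one of the three statements failed, recurrence would be equivalent, respectively, to "$b_\nu\le0$ for all $\nu$," "$b_\nu<1$ for some $\nu$," or "$b_\nu<1/2$ for all large $\nu$." Each condition is arithmetical, which contradicts Fact 1. The last claim follows from the three parts of Theorem 1. $\blacksquare$

**Remark 1 (Strictly Convex Costs).** The inputs are bounded, so we may add a small multiple of $|u|^2$ to the cost. Hence, for every rational $\varepsilon\in(0,1)$, distinguishing $J^*\le\varepsilon$ from $J^*\ge1$ remains $\Sigma^1_1$-hard when $R_u$ is positive definite.

We prove Theorem 1 by expressing recurrence as a covering problem, and then implementing that problem with two controllers.

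### A. A Covering Problem

Let $D=(0,S)\times(0,1)$. Assign to the configuration $c=(\sigma,n_1,n_2)$ the *cell*

$$C(c)=(\sigma+2^{-n_1-1},\,\sigma+2^{-n_1})\times(2^{-n_2-1},\,2^{-n_2}).$$

The cells with a given location and a given pattern of zero counters fill an open rectangle $R$, up to a null set. There are $4S$ such rectangles. Each has two rational affine maps $\varphi_1^R,\varphi_2^R$ that send every cell $C(c)\subseteq R$ onto $C(c_1)$ and $C(c_2)$, respectively. These maps scale each coordinate by $1/2$, $1$, or $2$. We call a configuration or a rectangle *marked* if its location is $0$.

Consider points $X=(p_0,p_1,p_2,\tau_0,\tau_1,\tau_2,d)$ in the box

$$\mathcal B=D^3\times(-1,4)^3\times(0,5)\subset\mathbf R^{10},$$

and put $\delta_R=\max_{q=1,2}\|p_q-\varphi_q^R(p_0)\|$. Let $\Omega$ be the union of the following open rational polytopes in $\mathcal B$:

$$
\begin{aligned}
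\Omega_1^q\ (q=1,2):\quad&\tau_0>2,\quad \tau_0-2+\|p_q-p_0\|<\tau_q<1,\quad\tau_{3-q}<0,\quad d<1;\\
\Omega_2^R\ (R\text{ unmarked}):\quad&p_0\in R,\quad\tau_0<1,\quad\tau_1,\tau_2>2,\quad2\tau_0>\max(\tau_1,\tau_2)-2+\delta_R,\quad d<1;\\
\Omega_3^R\ (R\text{ marked}):\quad&p_0\in R,\quad2\delta_R<\tau_0<1,\quad\tau_1,\tau_2\in(1,2);\\
\Omega_4:\quad&p_1\in C(c^0),\quad\tau_0,\tau_2<0,\quad\tau_1\in(1,2).
\end{aligned}
$$

**Definition 3 (Response).** A *response* consists of Borel functions $f_0,f_1,f_2:D\to[0,1]$ and $r_1,r_2:D\to\mathbf R$. Query $q\in\{0,1,2\}$ *succeeds* at $X$ if

$$\tau_q-2\le f_q(p_q)\le\tau_q$$

and, when $q\ne0$, either $f_q(p_q)>0$ or $|r_q(p_q)-d|\le1$.

**Lemma 1.** If the machine has a recurring computation, then there is a response with $r_1=r_2=0$ for which some query succeeds at every $X\in\Omega$. Conversely, if for some response a query succeeds at a.e. $X\in\Omega$, then the machine has a recurring computation.

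The proof is in Appendix A.

### B. The System

Choose $l,j,k,i$ as in (3). Then $l\ne k$ and $j\ne i$. We call controller $j$ the *sender* and controller $i$ the *receiver*.

Let $\zeta=\xi(0)\in\mathbf R^{10}$. Let $w'$ be a coordinate of $\xi(1)$, and let $w$ be a coordinate of $\xi(2)$. No other disturbance coordinate is used. Given $\zeta$, the pair $(w,w')$ has a positive density on the disk of radius

$$\rho(\zeta)=\sqrt{1-|\zeta|^2}.$$

Set $y_l(0)=\zeta$. At time $0$, the sender chooses

$$(b,\lambda,m,v)\in\mathbf R\times\mathbf R^{K+1}\times\mathbf R^2\times\mathbf R$$

as a function of $\zeta$. The integer $K$ is specified below. The state of subsystem $k$ stores this vector. The outputs of subsystem $k$, and the names of the receiver's inputs, are as follows, where $s=2\sum_{q=0}^Kq\lambda_q$.

| time $t$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| output $y_k(t)$ | $0$ | $b+w'$ | $s+w$ | $m$ | $v$ |
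| receiver's input | $\theta$ | $\hat b$ | $\hat\lambda$ | $f$ | $r$ |

All other outputs are zero, and all other inputs have no effect. After padding vectors to constant dimensions, this is a system of the form (1) that uses only the coupling edge $(j,k)$. The receiver does not see $y_l$, so $\theta$ is deterministic. The cost is $64\theta^2$.

The input $\theta$ will relax the constraints, which provides strict feasibility. A small relaxation is dangerous, because it would let the sender encode all of $\zeta$ in $m$. We rule this out with the constraints

$$|b|\le1-\tfrac12\theta,\qquad|\hat b-b|\le\theta,\qquad\pm b\ge-1+2(\pm3\zeta_1+4w'-4)-2\theta.\tag{4}$$

Define the nonempty open set

$$O=\{\zeta\mid|\zeta|<1,\ \rho(\zeta)>1/2,\ 3\zeta_1+4\rho(\zeta)>4\}.$$

**Lemma 2.** The constraints (4) hold almost surely for $\theta=0$, $b=\operatorname{sgn}\zeta_1$, and $\hat b=\operatorname{sgn}(b+w')$. They hold strictly for $\theta=1$ and $b=\hat b=0$. Any policy that satisfies (4) has either $\theta=0$ or $\theta\ge1/8$. If $\theta=0$, then $b=1$ for a.e. $\zeta\in O$.

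The proof is in Appendix B.

### C. The Remaining Constraints

Fix a closed rational cube inside $O$, and a rational affine bijection $\zeta\mapsto X(\zeta)$ of $\mathbf R^{10}$ that maps the interior of this cube onto $\mathcal B$.

Next, choose closed rational polyhedra $P_3,\dots,P_K$ that are disjoint from $\Omega$, cover its complement up to a null set, and have interiors that meet $X(O)$. To do so, subdivide $\mathcal B$ by the hyperplanes that define $\Omega$, and take the closures of the full-dimensional pieces outside $\Omega$. Then add the twenty closed half-spaces that bound $\mathcal B$ from outside.

We call $0,1,2$ the *query labels* and $3,\dots,K$ the *skip labels*. Each label has a nonempty open *home* $U_q\subseteq O$:

- For a skip label, $U_q$ consists of the $\zeta\in O$ with $X\in\operatorname{int}P_q$.
- For a query label, $U_q$ consists of the $\zeta$ with $X\in\mathcal B$, $\tau_q\in(1,2)$, and $d<1$.

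Rational points are dense on spheres. We can therefore find rational unit vectors $a_q=(\zeta^q,\rho(\zeta^q),0)$, in the coordinates $(\zeta,w,w')$, with distinct $\zeta^q\in U_q$. Choose an integer $M$ so large that the spherical caps

$$\{(\zeta,w,w')\text{ in the unit ball}\mid a_q^{\mathsf T}(\zeta,w,w')>1-1/M\}$$

have pairwise disjoint $\zeta$-projections $U_q'\subseteq U_q$. This can be done effectively, since each cap lies within distance $\sqrt{2/M}$ of $a_q$.

We impose

$$\lambda\ge0,\qquad\sum_q\lambda_q=1,\qquad\hat\lambda=\lambda,\qquad\lambda_q\ge1-M\big(1-a_q^{\mathsf T}(\zeta,w,w')\big),\tag{5}$$

$$0\le v\le f\le1.\tag{6}$$

We also impose the following conditions when $\lambda_q=1$:

$$
\begin{aligned}
&m=p_q\ \text{ and }\ \tau_q-2\le f\le\tau_q&&(q=0,1,2),\\
&|r-d|\le1&&(q=1,2),\\
&X\in P_q&&(q\ge3).
\end{aligned}\tag{7}
$$

Each linear inequality $\ell\le0$ in (7) is encoded as $\ell\le M'(1-\lambda_q)$. Here $M'$ is an upper bound on $\ell$ for $|\zeta|\le1$, $m\in\overline D$, $f\in[0,1]$, and $r\in[0,5]$.

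Finally, write (5)–(7) as inequalities and relax each of them by $M''\theta$. Choose $M''$ so large that they all hold strictly when $\theta=1$ and the other inputs are zero. Restrict every input coordinate to $[-S-5,S+5]$. By Lemma 2, the resulting instance is regular.

### D. Proof of Theorem 1

*Part 1.* Take the response from Lemma 1. Set $\theta=0$, and choose $b$ and $\hat b$ as in Lemma 2.

The sender selects a label $q$ as follows. On $U_q'$ it selects $q$. Elsewhere, it selects the first successful query if $X\in\Omega$, and the first skip label with $X\in P_q$ otherwise. Every query succeeds on its own home, so a selected query always succeeds.

The sender takes $\lambda$ to be the $q$th vertex of the simplex. Since $|w|<1$, the receiver recovers $q$ from $2q+w$ and sets $\hat\lambda=\lambda$. Thus (5) holds.

For a skip label, all remaining inputs are zero. For a query label, the sender sets $m=p_q$ and $v=f_q(p_q)\,d/5$. The receiver sets $f=f_q(m)$. It then sets $r=5v/f$ if $f>0$, and $r=0$ otherwise. In the first case $r=d$. Since the query succeeds, (6) and (7) hold. The cost is zero.

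*Part 2.* Suppose that a feasible policy has cost less than one. By Lemma 2, $\theta=0$ and $b=1$ a.e. on $O$. Call $\zeta\in O$ *good* if $b(\zeta)=1$ and the constraints hold for a.e. $(w,w')$ in the disk of radius $\rho(\zeta)$. Almost every $\zeta\in O$ is good.

We first show that $\lambda(\zeta)$ is a vertex for every good $\zeta$. The input $\hat\lambda$ is a function of $(y_k(1),y_k(2))$. It equals $\lambda(\zeta)$ a.e. on the disk with center $(1,s(\zeta))$ and radius $\rho(\zeta)>1/2$. Overlapping disks must carry the same value, so for good $\zeta$ and $\tilde\zeta$,

$$|s(\zeta)-s(\tilde\zeta)|\le1\quad\Longrightarrow\quad\lambda(\zeta)=\lambda(\tilde\zeta).\tag{8}$$

Take good points that converge to $\zeta^q$. By continuity in the noise, the last inequality in (5) holds at $(w,w')=(\rho(\zeta),0)$. Hence $\lambda_q\to1$ and $s\to2q$ along this sequence. By (8), $\lambda$ is eventually constant along it, and so it equals the $q$th vertex. Thus each of the values $0,2,\dots,2K$ of $s$ is attained at a good point at which $\lambda$ is a vertex. Every value of $s$ lies within distance one of one of these, and (8) proves the claim.

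By Fubini's theorem, we can fix $(w,w')$ of norm less than $1/2$ at which the constraints hold for a.e. $\zeta\in O$. For a query label $q$, define $f_q(p)$ to be the receiver's input at time $3$ after observing $(1+w',2q+w,p)$, truncated to $[0,1]$. Define $r_q(p)$ to be its input at time $4$ after also observing $v=0$.

For a.e. $X\in\Omega$, the selected label $q$ is a query label, because every $P_q$ misses $\Omega$. By (7), $m=p_q$, so $f=f_q(p_q)$ and $\tau_q-2\le f_q(p_q)\le\tau_q$. If $q\ne0$ and $f_q(p_q)=0$, then (6) forces $v=0$, and (7) gives $|r_q(p_q)-d|\le1$. Query $q$ therefore succeeds. By Lemma 1, the machine has a recurring computation.

*Part 3.* Any partially nested expansion contains the edge $(l,i)$, so the receiver knows $\zeta$. Keep $\theta=0$, the inputs $b$ and $\hat b$, and the labels from Part 1 on the sets $U_q'$ and outside $\Omega$. Take $f=0$ at these points. On the rest of $\Omega$, use

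- label $0$ with $f=1$ on the sets $\Omega_1^q$;
- label $0$ with $f=0$ on the sets $\Omega_2^R$ and $\Omega_3^R$;
- label $1$ with $f=0$ on $\Omega_4$.

Set $v=0$ and $\hat\lambda=\lambda$, and set $m=p_q$ and $r=d$ for query labels. This policy is feasible and has cost zero.

Hardness now follows from Fact 1. Membership in $\Sigma^1_1$ is proved in Appendix C. $\blacksquare$

## V. Exponential Complexity under Partial Nestedness

Partial nestedness restores computability, but the convex problem that remains is still provably intractable.

**Theorem 2.**

1. Given a regular partially nested instance of bit length $L$ and a positive integer $L'$, one can compute $J^*$ to within $2^{-L'}$ in time $2^{\operatorname{poly}(L,L')}$.
2. Distinguishing $J^*=0$ from $J^*\ge1$ for such instances is EXPTIME-hard under polynomial-time reductions. This holds with $N=3$ and $T=2$, with no communication, and with no input affecting any output.

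The time hierarchy theorem gives $\mathrm P\ne\mathrm{EXPTIME}$, so the next statement is unconditional.

**Corollary 2.** No polynomial-time algorithm computes, for all regular partially nested instances, a rational lower bound on $J^*$ that is positive whenever $J^*\ge1$.

**Remark 2 (Accuracy).** In the hard instances below, the disturbance dimension grows, and one cost weight is exponentially large. With a unit weight, the gap would be exponentially small in absolute terms. This scaling is irrelevant to multiplicative guarantees, which Corollary 2 excludes for every factor.

Part 1 of Theorem 2 is proved in Appendix D.

*Proof of Theorem 2, Part 2:* Consider the game constructed from a string $\omega$ in Section III-B, and write $c^0$ for its initial position. We encode the usual linear inequalities for an upper bound on its value. For positions $c,c',c''$ and numbers $f,f',f''\in[0,1]$, consider the following rules.

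- If $c=c'$, then $f\le f'$. If $c=c''$, then $f\le f''$.
- If $c$ is a choice position with successors $c',c''$, then $f'\le f$ and $f''\le f$.
- If $c$ is a chance position with successors $c',c''$, then $(f'+f'')/2\le f$.
- If $c$ is terminal with payoff $1$, then $1\le f$.
- If $c=c^0$, then $f\le1/3$.

Write each conclusion as $g_r(f,f',f'')\le0$, where $g_r$ is affine and at most $1$ on $[0,1]^3$. By introducing a variable for each gate of a circuit, express its premise as a formula $\Psi_r$ in conjunctive normal form. The premise holds for $(c,c',c'')$ exactly when these bits extend to a satisfying assignment of $\Psi_r$.

Add unused variables so that the total number of variables is a square, $\nu=k^2$. Let $N_c$ be the total number of clauses, and put $M=N_c+8$.

*Construction.* Take $n_\xi=\nu$ and $X=k\,\xi(1)$, so that $|X|^2\le\nu$. The signs of the coordinates of $X$ represent the Boolean variables. A literal $(i,s)$, with $s=\pm1$, is true when $sX_i>0$.

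At time $0$, all outputs vanish, and one controller chooses a constant $\theta\ge0$. At time $1$:

- controller 1 observes the coordinates that represent $c$, and chooses $f\in[0,1]$;
- controller 2 observes those that represent $(c',c'')$, and chooses $f',f''\in[0,1]$;
- controller 3 observes all of $X$, and chooses a number $a_i$ for each variable and a number $e_\kappa$ for each clause.

The constraints are

$$
\begin{aligned}
&a_i\ge\pm X_i-\theta,\\
&e_\kappa\le a_i-sX_i\qquad\text{for each literal }(i,s)\text{ of }\kappa,\\
&g_r(f,f',f'')\le\sum_{\kappa\in\Psi_r}e_\kappa+M\Big(\nu-\sum_ia_i\Big)+\theta.
\end{aligned}\tag{9}
$$

They hold strictly for $f=f'=f''=1/2$, $a_i=0$, $e_\kappa=-k-1$, and $\theta=(N_c+1)(k+1)$. Bound all inputs in absolute value by twice this value of $\theta$. The cost is $(\theta/\theta_0)^2$, where

$$\theta_0^{-1}=6\cdot2^\mu(M\nu+1).$$

This is a regular instance, and it is constructed in polynomial time.

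*Suppose that $V(c^0)\le1/3$.* Set $\theta=0$ and $(f,f',f'')=(V(c),V(c'),V(c''))$, where the positions are read from the signs of $X$. Set $a_i=|X_i|$, and let $e_\kappa\ge0$ be the minimum of $|X_i|-sX_i$ over the literals of $\kappa$. With $\Delta=\nu-\|X\|_1$, we have

$$\sum_i(1-|X_i|)^2\le2\Delta.\tag{10}$$

In particular, $\Delta\ge0$. If the signs satisfy $\Psi_r$, then $g_r\le0$, and (9) holds.

Otherwise, some clause $\kappa\in\Psi_r$ is false. If $\Delta\ge1/8$, then $M\Delta\ge1$. If $\Delta<1/8$, then (10) gives $|X_i|>1/2$ for all $i$, so $e_\kappa\ge1$. In both cases (9) holds. Hence $J^*=0$.

*Suppose that $V(c^0)\ge2/3$.* Fix a feasible policy and a sign vector $s$ that satisfies $\Psi_r$. The box

$$\{X\mid1-\varepsilon<s_iX_i<1\text{ for all }i\},\qquad0<\varepsilon<1,$$

lies in the interior of the support of $X$, so (9) holds a.e. on it. Put $d_i=a_i-|X_i|\ge-\theta$. Select a true literal in each clause of $\Psi_r$, and let $n_i\le N_c$ count the selections of variable $i$. Then (9) gives

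$$g_r\le\sum_i(n_i-M)d_i+M(\nu-\|X\|_1)+\theta\le(M\nu+1)\theta+M\nu\varepsilon.$$

Average this inequality over the box with respect to Lebesgue measure. The average of $f$ depends only on $c$, and the averages of $f'$ and $f''$ depend only on $(c',c'')$. Let $\varepsilon\to0$ along a sequence on which these finitely many averages converge. The limits $F(c)$, $F'(c',c'')$, and $F''(c',c'')$ lie in $[0,1]$. They satisfy every rule up to the error $\beta=(M\nu+1)\theta$.

The first rule gives $F'(c',c'')\ge F(c')-\beta$ and $F''(c',c'')\ge F(c'')-\beta$. By backward induction,

$$F(c)\ge V(c)-(2h(c)+1)\beta,$$

where $h(c)\le2^\mu-1$ is the length of the longest play from $c$. The last rule now yields

$$\tfrac13+\beta\ge\tfrac23-(2^{\mu+1}-1)\beta.$$

Thus $\theta\ge\theta_0$, and $J^*\ge1$. Since EXPTIME is closed under complementation, the proof is complete. $\blacksquare$

## Appendix A: Proof of Lemma 1

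Consider the following conditions on $(p_0,p_1,p_2)\in D^3$, where $f_q$ stands for $f_q(p_q)$:

- **(C1)** $f_q\le f_0+\|p_q-p_0\|$ for $q=1,2$.
- **(C2)** If $p_0\in R$ and $R$ is unmarked, then $2f_0\le\max(f_1,f_2)+\delta_R$.
- **(C3)** If $p_0\in R$, $R$ is marked, and $f_0>2\delta_R$, then $\max(f_1,f_2)>0$.
- **(C4)** If $p_1\in C(c^0)$, then $f_1>0$.

*Proof of the first part:* Let $c^0,c^1,\dots$ be a recurring computation. Cutting it after each marked configuration divides it into finite blocks. We can therefore choose numbers $h_\nu>0$, each at most the shorter side of $C(c^\nu)$, such that $h_{\nu+1}=2h_\nu$ whenever $c^\nu$ is unmarked.

Put $h(c)=\sup\{h_\nu\mid c^\nu=c\}$, with $h(c)=0$ if $c$ is never visited. For unmarked $c$, we have $\max_qh(c_q)\ge2h(c)$. For marked $c$ with $h(c)>0$, we have $\max_qh(c_q)>0$.

For $p\in C(c)$, divide the distance from each coordinate of $p$ to the nearer endpoint of the corresponding side by the length of that side. Let $\psi_c(p)$ be the smaller of the two ratios. Define $g=h(c)\psi_c$ on each cell $C(c)$, and $g=0$ elsewhere. Then $g(p)$ is at most the distance from $p$ to the boundary of its cell, and $g$ is $1$-Lipschitz in the maximum norm. Also, $\psi_{c_q}\circ\varphi_q^R=\psi_c$ on $C(c)\subseteq R$.

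Take $f_0=f_1=f_2=g$ and $r_1=r_2=0$. Conditions (C1) and (C4) are immediate. For (C2),

$$2g(p_0)\le\max_qg(\varphi_q^R(p_0))\le\max_qg(p_q)+\delta_R.$$

For (C3), the point $p_0$ lies in a cell $C(c)$ with $h(c)>0$, at distance more than $2\delta_R$ from its boundary. Hence $\varphi_q^R(p_0)$ is at distance more than $\delta_R$ from the boundary of $C(c_q)$. So $p_q\in C(c_q)$ for both $q$, and $g(p_q)>0$ for at least one of them.

It remains to check the queries.

- On $\Omega_1^q$, failure of query $0$ means $f_0<\tau_0-2$. Then (C1) gives $f_q<\tau_q$. Since $\tau_q<1$ and $d<1$, query $q$ succeeds.
- On $\Omega_2^R$, failure of query $0$ means $f_0>\tau_0$. Then (C2) gives $f_q>\tau_q-2$ for some $q\in\{1,2\}$, and this query succeeds because $d<1$.
- On $\Omega_3^R$, failure of query $0$ gives $f_0>2\delta_R$. By (C3), query $1$ or query $2$ succeeds.
- On $\Omega_4$, query $1$ succeeds by (C4).

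*Proof of the second part:* If one of (C1)–(C4) fails at $(p_0,p_1,p_2)$, then all queries fail on a nonempty open set of $(\tau_0,\tau_1,\tau_2,d)$ in the corresponding section of $\Omega$. The choices are as follows.

- For (C1), take $\tau_0$ slightly above $f_0+2$, $\tau_q$ slightly below $f_q$, and $\tau_{3-q}<0$.
- For (C2), take $\tau_0$ slightly below $f_0$, and $\tau_q$ slightly above $f_q+2$ for $q=1,2$.
- For (C3), take $\tau_0\in(2\delta_R,f_0)$, and take $d$ at distance more than one from both $r_1(p_1)$ and $r_2(p_2)$. This is possible because $d$ ranges over an interval of length five.
- For (C4), take $d$ at distance more than one from $r_1(p_1)$.

By Fubini's theorem, (C1)–(C4) therefore hold a.e.

Let $G_q(c)$ be the essential supremum of $f_q$ on $C(c)$. Letting $p_0$ approach $p_q$ in (C1), through points outside the exceptional null sets, gives $G_q(c)\le G_0(c)$. Similarly, let $p_q$ approach $\varphi_q^R(p_0)$ in (C2) and (C3). This gives

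$$
\begin{aligned}
&\max_qG_0(c_q)\ge2G_0(c)&&\text{if }c\text{ is unmarked},\\
&\max_qG_0(c_q)>0&&\text{if }c\text{ is marked and }G_0(c)>0.
\end{aligned}
$$

By (C4), $G_0(c^0)>0$. Starting from $c^0$, always move to a successor that maximizes $G_0$. The value of $G_0$ stays positive, and it at least doubles after each unmarked configuration. Since $G_0\le1$, this computation visits marked configurations infinitely often. $\blacksquare$

## Appendix B: Proof of Lemma 2

On the unit ball, $\pm3\zeta_1+4w'-4\le1$. This expression is also nonpositive when $\pm\zeta_1\le0$. The two feasibility claims follow.

Now consider a policy that satisfies (4). Clearly $\theta\ge0$. Suppose that $\theta<1/8$. In this proof, call $\zeta$ *good* if $|\zeta|<1$ and (4) holds for a.e. $|w'|<\rho(\zeta)$. Good points have full measure in the ball.

The function $\hat b$ is within $\theta$ of $b(\zeta)$ a.e. on the interval with center $b(\zeta)$ and radius $\rho(\zeta)$. Hence, for good $\zeta$ and $\tilde\zeta$,

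$$|b(\zeta)-b(\tilde\zeta)|<\rho(\zeta)+\rho(\tilde\zeta)\quad\Longrightarrow\quad|b(\zeta)-b(\tilde\zeta)|\le2\theta.\tag{11}$$

Put $k_\pm(\zeta)=\pm3\zeta_1+4\rho(\zeta)-4$. Letting $w'\to\rho(\zeta)$ in (4) gives

$$\pm b(\zeta)\ge-1+2k_\pm(\zeta)-2\theta.\tag{12}$$

At $\zeta=(\pm3/5,0,\dots,0)$, we have $k_\pm=1$ and $\rho=4/5$. Good points that approach this point therefore have $\pm b\ge1-2\theta-o(1)$.

Let $\zeta$ be good with $\rho(\zeta)>1/2$. If $b(\zeta)\ge0$, apply (11) with $\tilde\zeta$ approaching $(3/5,0,\dots,0)$. This gives $b(\zeta)\ge1-4\theta$. By symmetry, $b(\zeta)\le0$ implies $b(\zeta)\le-1+4\theta$. Combining these alternatives with (12), we obtain

$$k_\pm(\zeta)>3\theta\quad\Longrightarrow\quad\pm b(\zeta)\ge1-4\theta.\tag{13}$$

If $\theta=0$, this shows that $b=1$ a.e. on $O$.

Suppose instead that $0<\theta<1/8$. At the points $(\pm2\theta,0,\dots,0)$, we have

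$$\rho\ge1-4\theta^2>1-\theta/2\qquad\text{and}\qquad k_\pm>4\theta.$$

Choose good points $\zeta$ and $\tilde\zeta$ near these two points that satisfy the same strict inequalities. By (13) and (4),

$$2-8\theta\le b(\zeta)-b(\tilde\zeta)\le2-\theta<\rho(\zeta)+\rho(\tilde\zeta).$$

Then (11) gives $2-8\theta\le2\theta$, which contradicts $\theta<1/8$. $\blacksquare$

## Appendix C: Membership in $\Sigma^1_1$

Every square-integrable input trajectory $u(\xi)$ is the $L^2$ limit of rational polynomial maps $\pi^\nu$ with $\mathbf E|\pi^{\nu+1}-\pi^\nu|^2\le4^{-\nu}$. Such a sequence is coded by an element of $\mathbf N^{\mathbf N}$. Through (1), the state and each $z_i(t)$ are affine functions of $(\xi,u)$.

We have $J^*<1$ if and only if there is such a sequence whose limit $u$ has the following properties:

1. its cost is less than one;
2. the expected positive part of each constraint residual is zero;
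3. for all $i,t$ and every rational $\varepsilon>0$, some rational polynomial map $g$ satisfies $\mathbf E\min\{1,|u_i(t)-g(z_i(t))|\}<\varepsilon$.

Indeed, by Lusin's theorem and polynomial approximation, the third property says that $u_i(t)$ is almost surely a Borel function of $z_i(t)$. By induction on time, these Borel functions form a policy that generates $u$.

Each expectation above is the limit of the corresponding expectations with $\pi^\nu$ in place of $u$. The latter are computable integrals of continuous functions over the ball. All three properties are therefore arithmetical in the code of the sequence, and the condition $J^*<1$ is $\Sigma^1_1$. $\blacksquare$

## Appendix D: Proof of Theorem 2, Part 1

Under partial nestedness, each controller can reconstruct and subtract every input that affects its measurements [1], [3]. After eliminating the state, the problem is to minimize $\mathbf E\,c(\xi,u)$ subject to $Fu+G\xi\le h'$. Here $c$ is a nonnegative convex quadratic. Each input coordinate $u_r$ is a Borel function of $\Pi_r\xi$, where $\Pi_r$ is a rational orthogonal projection. All these data have polynomial bit length.

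Let $B$ bound the input coordinates, and let $C$ bound the Euclidean norms of the rows of $G$. Below, $O(\cdot)$ hides computable factors of size $2^{\operatorname{poly}(L)}$. The constraint margin $\eta$ of $u^\circ$ satisfies $1/\eta=O(1)$. Thus a policy with values in $[-B,B]$ that violates the constraints by $O(\alpha)$ can be made feasible by mixing it with $u^\circ$. This changes its cost by $O(\alpha)$.

For a small rational $\alpha>0$, let $\mathcal A$ be the intersection of $\alpha^2\mathbf Z^n$ with the unit ball. Consider the convex quadratic program

$$
\begin{aligned}
\text{minimize}\quad&\frac1{\#\mathcal A}\sum_{a\in\mathcal A}c(a,v(a))\\
\text{subject to}\quad&\|v(a)\|\le B,\qquad Fv(a)+Ga\le h'+C\alpha\mathbf 1,\\
&|v_r(a)-v_r(a')|\le\frac{Bn}{\alpha}\|\Pi_r(a-a')\|_1\qquad\text{for all }r\text{ and }a,a'\in\mathcal A.
\end{aligned}\tag{14}
$$

We show that its value is $J^*+O(\alpha)$.

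The cubes of side $\alpha^2$ centered at the points of $\mathcal A$ cover the ball of radius $1-\alpha^2\sqrt n$, and they lie in the ball of radius $1+\alpha^2\sqrt n$. Hence, for a function of size $O(1)$ with Lipschitz constant $O(1/\alpha)$, its average over $\mathcal A$ differs from its expectation by $O(\alpha)$.

First, take a feasible policy $\phi$ of cost $J$. We may assume that each $\phi_r$ is defined on all of $\mathbf R^n$, is bounded by $B$, and depends only on $\Pi_r\xi$. With $\xi'$ uniform on the unit ball, put

$$\phi^\alpha(\xi)=\mathbf E_{\xi'}\,\phi\big((1-\alpha)\xi+\alpha\xi'\big).$$

Each $\phi_r^\alpha$ depends only on $\Pi_r\xi$. Two balls of radius $\alpha$ whose centers are $\delta$ apart share at least a fraction $1-n\delta/(2\alpha)$ of their volume. So $\phi^\alpha_r$ is $(Bn/\alpha)$-Lipschitz. Averaging the constraints gives

$$F\phi^\alpha(\xi)+(1-\alpha)G\xi\le h'\qquad\text{for every }|\xi|\le1.$$

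The restriction of $\phi^\alpha$ to $\mathcal A$ is therefore feasible for (14).

For independent $\xi$ and $\xi'$, the density of $(1-\alpha)\xi+\alpha\xi'$ is at most $(1-\alpha)^{-n}$ times that of $\xi$. Jensen's inequality gives

$$\mathbf E\,c\big((1-\alpha)\xi,\phi^\alpha(\xi)\big)\le(1-\alpha)^{-n}J.$$

It follows that the value of (14) is at most $J^*+O(\alpha)$.

Conversely, extend a solution of (14) to $\mathbf R^n$ by

$$\phi_r(\xi)=\min_{a\in\mathcal A}\Big\{v_r(a)+\frac{Bn}{\alpha}\|\Pi_r(\xi-a)\|_1\Big\},$$

truncated to $[-B,B]$. This policy respects the information structure, agrees with $v$ on $\mathcal A$, and has Lipschitz constant $O(1/\alpha)$. Every point of the ball is within $\alpha^2\sqrt n$ of $\mathcal A$. The policy therefore violates the constraints by $O(\alpha)$, and its cost is within $O(\alpha)$ of the value of (14). Mixing it with $u^\circ$ gives the reverse inequality.

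Finally, take $\alpha=2^{-L'-\operatorname{poly}(L)}$. Program (14) then has size $2^{\operatorname{poly}(L,L')}$, and a rational convex quadratic program can be solved in time polynomial in its size [21]. $\blacksquare$
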